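# Isometric attention: dynamical isometry for deep softmax networks without skip connections

Claude

*Autonomous unpublished manuscript*

## Abstract

A network has dynamical isometry if the singular values of its input–output Jacobian concentrate at one. Initialisations with this property are known for dense, convolutional and recurrent networks, but softmax attention has been argued to be incompatible with it. Existing remedies rely on a skip connection, alter the softmax, or concentrate each token's attention on itself. We settle whether unmodified attention, spread over a constant fraction of the context, can be isometric. It cannot if the value weights are independent and rotation invariant, whatever the queries and keys. It can if the values are tied to the keys. For inputs of effective rank $r$ and heads of dimension $d$, a data-independent initialisation makes one layer nearly isometric once $r\gg d$, and no choice of weights improves this threshold in general. A stack of such layers, with normalisation but no skip connections, remains nearly isometric and avoids rank collapse up to depth of order $\sqrt r/d$. We also treat blocks with skip connections, feedforward layers and positional encodings.

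## 1. Introduction

Much of what is known about initialising very deep networks comes from studying their input–output Jacobian. If its singular values concentrate at one, a property called *dynamical isometry* (Saxe et al., 2014; Pennington et al., 2017), most signals and gradients cross the network undistorted. Suitable initialisations exist for dense, convolutional and recurrent architectures, and have been used to train 10,000 layers without skip connections (Xiao et al., 2018; Chen et al., 2018; Burkholz & Dubatovka, 2019).

Attention has been the exception. Bachlechner et al. (2020, appendix A.2) argue that self-attention is incompatible with dynamical isometry, and are "not aware of any initialization scheme that would render a Transformer layer consistent with" it. Nait Saada et al. (2024, appendix A.4) raise the question again. Results on rank collapse, in which stacked attention layers make all tokens alike, also point to a negative answer (Dong et al., 2021; Noci et al., 2022).

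The difficulty is visible in a single head. Let $o_a=\sum_bA_{ab}v_b$, where $A_{a\cdot}$ is the softmax of the logits $\langle q_a,k_b\rangle$. A perturbation of the input, marked by a dot, changes the output by

$$
\dot o_a=\sum_bA_{ab}\dot v_b+\sum_bA_{ab}(v_b-o_a)\langle q_a,\dot k_b\rangle+\mathrm{Cov}_a(v,k)\,\dot q_a ,\tag{1}
$$

where $\mathrm{Cov}_a$ is the covariance under the weights $A_{a\cdot}$. The first two terms average the perturbation over tokens. The third does not, but when values and keys are independent, $\mathrm{Cov}_a(v,k)$ is a centred random matrix with widely spread singular values.

Most remedies bypass or repair the first term. One can route the signal through skip connections (Bachlechner et al., 2020; Sengupta et al., 2026), or modify the softmax by biasing it, centring it, or adding an identity term (He et al., 2023; Noci et al., 2023; Nait Saada et al., 2024). Closest to our setting, Ji et al. (2025) keep the architecture and choose weights that push $A$ towards the identity. This reaches isometry in the limit where every token attends only to itself, but the softmax is then saturated and its derivatives vanish. Attention can also emulate a token-wise layer if given a dedicated token and mask (Huben & Morris, 2023). These approaches leave open the case that the negative arguments concern: ordinary attention, spread over many tokens, with nothing else to carry the signal.

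We resolve this case using the third term of Equation (1). Random projections of a diverse set of tokens look Gaussian (Diaconis & Freedman, 1984), and softmax attention over Gaussian keys and values is affine in the query (Castin et al., 2025; Boursier & Boyer, 2025). If $v=k$, then $\mathrm{Cov}_a(v,k)$ is close to the identity, and the signal passes through the queries. Our main task is to show that this is stable in depth. To leading order the layer is cubic in its input, so a naive error bound grows exponentially. We obtain a bound that grows linearly, and we prove two impossibility results that delimit the construction (Table 1).

**Table 1. Overview of the results.** $\Delta$ is the mean squared distance of the Jacobian's singular values from one. $T$ is the number of tokens, $\eta^{-2}$ their effective rank, and $\Lambda=O(1)$ for diffuse attention. Upper bounds are stated for unit-variance logits.

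| Weights | Setting | $\Delta$ | Result |
|---|---|---|---|
| independent invariant values | one layer | $\ge \frac1{1000\Lambda}-\frac1T$ | Theorem 1 |
| tied | one layer | $O(d\eta^2)$ | Theorem 3 |
| tied | $L$ layers, no skip connections | $O(Ld\eta)$ | Theorem 3 |
| arbitrary | one layer, $k$ distinct tokens | $\ge 1-\frac kd-\frac kT$ | Proposition 4 |
| tied | $L$ Transformer blocks | $O(L^2d\eta)$ | Proposition 5 |

## 2. Definitions and notation

**Norms:** $|\cdot|$ is the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ is the operator norm, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Constants $C$ are universal, and constants $C_p$ depend only on $p$.

**Attention:** An input $X\in\mathbb R^{T\times N}$ has rows $x_1,\dots,x_T$. There are $H\ge2$ heads of dimension $d=N/H$, and

$$
\mathrm{Attn}(X)_a=\sum_{h=1}^HW_O^h\sum_{b=1}^TA^h_{ab}W_V^hx_b,\qquad 
A^h_{ab}\propto\exp\frac{\langle W_Q^hx_a,W_K^hx_b\rangle}{\sqrt d},
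$$

where each row of $A^h$ sums to one. We write $W_Q,W_K,W_V,W_O$ for the $N\times N$ matrices obtained by stacking the heads.

**Networks:** Let $\nu(y)=y/|y|$, applied to each row. This is RMS normalisation with the factor $\sqrt N$ absorbed into the weights. The value $\nu(0)$ is an arbitrary unit vector. Starting from $Y^0=X$ with unit rows, set

$$
X^{\ell}=\nu(Y^{\ell}),\qquad Y^{\ell+1}=\alpha X^{\ell}+\beta\,\mathrm{Attn}_{\ell+1}(X^{\ell}),\qquad J^\ell=\frac{\partial Y^\ell}{\partial Y^0}\in\mathbb R^{TN\times TN}.
$$

Until Section 4, $\alpha=0$ and $\beta=1$, so there are no skip connections.

**Isometry:** If $J$ has singular values $s_i$, its *defect* is

$$
\Delta(J)=\frac1{TN}\sum_{i=1}^{TN}(s_i-1)^2 .
$$

Dynamical isometry up to depth $L$ means that $\max_{\ell\le L}\Delta(J^\ell)$ is small. This forces the singular value distribution to concentrate at one, and also bounds the energy carried by outliers. We cannot ask that every $s_i$ be near one, because normalisation makes $T$ of them zero.

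**Diffuse attention:** A random layer is $\Lambda$-*diffuse* on an input if $\mathbb E\,\frac1H\sum_h|A^h|^2\le\Lambda$. Uniform attention has $|A^h|^2=1$, and hard attention has $|A^h|^2=T$. When $\Lambda=O(1)$, a typical query spreads its attention over a constant fraction of the tokens.

**Token diversity:** For $X$ with unit rows, let $K=XX^\top$ and

$$
\eta(X)^2=\frac{|K|^2}{T^2}=\frac1{T^2}\sum_{a,b}\langle x_a,x_b\rangle^2 .
$$

Then $\eta^{-2}=(\operatorname{tr}K)^2/\operatorname{tr}K^2$ is the effective rank of the tokens. We will use

$$
\max\{1/T,\,1/N\}\le\eta^2\le1,\qquad |X|_{\rm op}^2\le T\eta .\tag{2}
$$

Orthonormal tokens have $\eta^2=1/T$. We write $K^\ell=X^\ell(X^\ell)^\top$.

## 3. Attention and dynamical isometry

This section states the results for pure attention and explains the key steps. Complete proofs are in Appendix A.

### 3.1. Limitations of independent values

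Call $W_V$ *invariant* if its law is unchanged by multiplication on either side by a fixed orthogonal matrix. Gaussian and Haar orthogonal initialisations of any scale are invariant.

**Theorem 1 (Independent values).** *Let $d$ be even and $H\ge5$. Suppose that $W_V$ is invariant and independent of $(W_Q,W_K,W_O^\top W_O)$. If the layer is $\Lambda$-diffuse on $X$, then*

$$
\mathbb E\,\Delta(J^1)\ \ge\ \frac1{1000\Lambda}-\frac1T .
$$

The input, queries, keys and scales are arbitrary. The output matrix may even depend on $W_V$, provided it is a fixed multiple of an orthogonal matrix. Orthogonal initialisation, which suffices for linear networks, therefore fails for diffuse attention on long contexts at every width.

### 3.2. Isometry under tied keys and values

**Definition 2 (Tied initialisation).** Fix a logit scale $\sigma>0$. Draw $G\in\mathbb R^{d\times N}$ with i.i.d. $\mathcal N(0,1)$ entries. Independently, draw a Haar orthogonal $U\in\mathbb R^{N\times N}$ with row blocks $U^1,\dots,U^H\in\mathbb R^{d\times N}$. Set

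$$
\begin{aligned}
&W_K^h=W_V^h=G &&\text{for all }h,\\
&W_Q^h=\sigma\sqrt N\,U^h,\qquad W_O^h=(U^h)^\top/(\sigma\sqrt H) &&\text{for }h<H,\\
&W_Q^H=0,\qquad W_O^H=-\textstyle\sum_{h<H}W_O^h .
\end{aligned}
$$

Different layers are drawn independently.

The logits of the first $H-1$ heads have variance $\sigma^2$, so $\sigma=1$ is the usual scale. The last head averages the values, and its output is subtracted from the others. This realises centred attention (Ali et al., 2023; Noci et al., 2023) within the standard architecture. Keys and values are shared across heads as in multi-query attention (Shazeer, 2019). Hron et al. (2020) tie $W_Q$ to $W_K$ so that an average over channels has a non-zero limit. Here the tied pair is $W_K,W_V$, and the average is over tokens.

**Theorem 3 (Tied values).** *Use Definition 2 with $\sigma^2\le\min\{1,\ d/(7\log(TN))\}$. Let $X$ have unit rows, and put $\eta=\eta(X)$.*

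**(I)** *Each layer is $C$-diffuse on every input with unit rows.*

**(II)** $\mathbb E\,\Delta(J^1)\le C\,d\eta^2/\sigma^2$.

**(III)** *Suppose that $\varepsilon:=Ld\eta/\sigma^2\le1/2$. There is an event $\Omega$, with $\mathbb P(\Omega^c)\le C\varepsilon+C_pT\eta^p$ for every $p\ge1$, such that*

$$
\mathbb E\Big[1_\Omega\max_{\ell\le L}\Delta(J^\ell)\Big]\le C\varepsilon,\qquad 
\mathbb E\Big[1_\Omega\max_{\ell\le L}|K^\ell-K^0|^2\Big]\le C\varepsilon\,|K^0|^2 .
$$

The term $T\eta^p$ is negligible for large $p$ whenever the effective rank is at least a fixed positive power of $T$. For example, take orthonormal tokens, $d\ge7\log(TN)$ and $\sigma=1$. Then the defect tends to zero in probability as $T\to\infty$, simultaneously at all depths up to any $L=o(\sqrt T/d)$. The bound on $K^\ell$ excludes rank collapse over the same range.

Two facts prevent exponential growth of the error. First, normalisation makes the perturbation of each token orthogonal to that token. The perturbation of its key is then independent of the key, so the contribution through keys and values is small for every fixed direction. Second, the Haar matrix makes that contribution mean zero after the next normalisation. It therefore accumulates across layers as a martingale.

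### 3.3. Limitations imposed by the input

Some diversity among the tokens is needed whatever the weights are.

**Proposition 4.** *If $X$ has only $k$ distinct rows, then $\Delta(J^1)\ge1-k/d-k/T$ for every choice of weights.*

Take $k=d/4\le T/4$ orthonormal tokens, each repeated equally often. Then $d\eta^2=4$ and $\Delta(J^1)\ge1/2$. Hence, for $\sigma=1$, the condition $d\eta^2\ll1$ in Theorem 3(II) is the right threshold up to a constant.

## 4. Beyond pure attention

### 4.1. Skip connections and feedforward layers

With a skip connection, isometry is easy to obtain by shrinking the branch to zero. The tied initialisation permits a branch of any strength.

Let $N$ be even and $\alpha^2+\beta^2=1$. Fix an orthogonal matrix $S$ with $S^\top=-S$, so that $R=\alpha I+\beta S$ is orthogonal. (Haber & Ruthotto (2017) use antisymmetric branches for a related purpose.) Replace each $W_O^h$ in Definition 2 by $SW_O^h$.

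Each attention layer may be followed by a feedforward layer

$$
y\mapsto\alpha\nu(y)+\beta W_2\phi(W_1\nu(y)).
$$

Suppose that $\phi(z)-\phi(-z)=z$, as holds for ReLU, GELU and SiLU. We use the looks-linear weights $W_1=[I;-I]$ and $W_2=S[I,-I]$ (Balduzzi et al., 2017), which make this layer equal to $R\nu(y)$.

**Proposition 5.** *For this network, with or without the feedforward layers, Theorem 3(I) and (III) hold with $\varepsilon=L^2d\eta/\sigma^2$.*

The choice $\alpha=\beta=2^{-1/2}$ gives the post-normalisation Transformer with equally weighted skip and branch.

### 4.2. Positional encodings

Positional encodings can supply the required diversity. Let $P$ have unit rows $p_a$ with $\eta(P)<1$, and let $x_a=\nu(p_a+c_a)$, where the token embeddings satisfy $|c_a|\le\sqrt{\eta(P)}$. Then $|x_a-p_a|\le2\sqrt{\eta(P)}$, and Equation (2) gives

$$
|XX^\top|\le|PP^\top|+2|P|_{\rm op}|X-P|+|X-P|^2\le9\,T\eta(P).
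$$

Independent uniform encodings have $\mathbb E\,\eta(P)^2\le1/T+1/N$. With embeddings at this scale, Theorem 3 therefore applies to every token sequence, including a constant one.

## 5. Conclusion

Diffuse softmax attention is compatible with dynamical isometry. The property fails under independent invariant values. It holds to polynomial depth when the values are tied to the keys, because the signal can then travel through the queries.

Our results concern unmasked attention at initialisation, and we make no claim about training. The one-layer threshold is sharp, but we do not know whether the depth range $1/(d\eta)$ can be extended to $1/(d\eta^2)$. Causal attention needs a further argument, since early tokens see few keys.

## A. Proofs

**Notation:** Let $B$ have $m$ rows and at least $m$ columns. The singular value decomposition gives

$$
\delta(B):=\sum_{i\le m}(s_i(B)-1)^2=\min\{|B-O|^2:OO^\top=I_m\}.\tag{3}
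$$

In particular, $\sqrt\delta$ is 1-Lipschitz. A perturbation $\xi\in\mathbb R^{T\times N}$ is *tangent* at $X$ if $\xi_a\perp x_a$ for all $a$. The derivative of $\nu$ at $x_a$ is $\Pi_a=I-x_ax_a^\top$. The standard inequalities we use are collected in Appendix A.4.

### A.1. Independent values

*Proof of Theorem 1.* Condition on $W_Q$, $W_K$ and $\Sigma=W_O^\top W_O$. This fixes the attention matrices and leaves the law of $W_V$ unchanged.

**Reduction to one head.** Write $J^1=(I_T\otimes W_O)J'$, where $J'$ stacks the Jacobians $J_h\in\mathbb R^{Td\times TN}$ of the individual heads. With $M=J'^\top(I_T\otimes\Sigma)J'$,

$$
\delta(J^1)=\operatorname{tr}M-2\operatorname{tr}M^{1/2}+TN .
$$

This is a convex function of $\Sigma$.

Let $O$ be block diagonal with independent Haar blocks of size $d$. Replacing $W_V$ by $OW_V$ preserves its law and has the same effect as replacing $\Sigma$ by $O^\top\Sigma O$. The mean of the latter is $\bigoplus_hg_h^2I_d$ for some $g_h\ge0$. Jensen's inequality, followed by Equation (3), gives

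$$
\mathbb E\,\delta(J^1)\ge\sum_h\mathbb E\,\delta(g_hJ_h).
$$

Put $\epsilon_h=\mathbb E\,\delta(g_hJ_h)/(Td)$ and $\Lambda_h=|A^h|^2\ge1$. It suffices to prove

$$
\epsilon_h\ge\frac1{960\Lambda_h}-\frac1T .\tag{4}
$$

Averaging over $h$ and over the conditioning then proves the theorem, by convexity of $x\mapsto1/x$.

Fix $h$, assume $\epsilon_h<\infty$, and let $V=g_hW_V^h$. Split $g_hJ_h=B+B'$, where

$$
(B\xi)_a=\sum_bA^h_{ab}V\Pi_b\xi_b,\qquad (B'\xi)_a=V\sum_b\dot A^h_{ab}x_b .
$$

**Bounding the value term.** Sum the outputs of $g_hJ_h$ over $a$ and divide by $\sqrt T$. By Equation (3), the resulting $d\times TN$ matrix has norm at most $\sqrt d+\sqrt{\delta(g_hJ_h)}$.

Now restrict each $\xi_b$ to be orthogonal to $x_b$ and to the rows of $W_Q^h$ and $W_K^h$. This subspace has dimension at least $N-2d-1\ge N/2$. On it the logits do not move, so the matrix acts as

$$
\xi\mapsto\sum_bc_bV\xi_b,\qquad c_b=T^{-1/2}\sum_aA^h_{ab}.
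$$

Since $\sum_bc_b=\sqrt T$, we have $\sum_bc_b^2\ge1$. Right invariance of $V$ therefore gives $\frac12\mathbb E|V|^2\le2d+2Td\epsilon_h$. Hence

$$
\mathbb E|B|^2\le\Lambda_h\mathbb E|V|^2\le4\Lambda_h(1/T+\epsilon_h)\,Td .\tag{5}
$$

**The logit term is not isometric.** Write $B'=(I_T\otimes V)D$, where $D$ does not depend on $W_V$. The map $D$ depends on $\xi$ only through the perturbed queries and keys. Its row space thus lies in a fixed subspace $\mathcal S$ of dimension $2Td=4m$, where $m=Td/2$.

Divide the rows of the whole matrix $g_hW_V$ into $2H$ groups $V_1,\dots,V_{2H}$ of size $d/2$, with $V_1,V_2$ forming $V$. Let $B_j=(I_T\otimes V_j)D$. Using a fixed measurable rule, choose a minimiser $O_j$ in Equation (3) for $B_j$ with rows in $\mathcal S$.

The projections $O_j^\top O_j$ are exchangeable. Their sum has trace $2Hm$ and rank at most $4m$, so its squared norm is at least $H^2m$. Expanding the square and taking expectations gives

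$$
\mathbb E|O_1O_2^\top|^2\ge\frac{H^2m-2Hm}{2H(2H-1)}\ge\frac m6 .
$$

Up to the order of its rows, $B'=[B_1;B_2]$. Let $[O_1';O_2']$ be its minimiser in Equation (3). Then $O_1'O_2'^\top=0$ and $|O_j-O_j'|\le2|B_j-O_j'|$. It follows that

$$
|O_1O_2^\top|^2\le\big(|O_1-O_1'|+|O_2-O_2'|\big)^2\le8\,\delta(B').
$$

Thus $\mathbb E\,\delta(B')\ge Td/96$.

Finally, $\delta(B')\le2\delta(g_hJ_h)+2|B|^2$. Together with Equation (5), this gives $1/96\le10\Lambda_h\epsilon_h+8\Lambda_h/T$, which implies Equation (4). ∎

### A.2. Tied values

Consider one layer with a fixed input $X$ with unit rows, and a fixed tangent perturbation $\xi$. Put

$$
\eta=\eta(X),\qquad\tau=\sigma\sqrt H,\qquad\lambda=d\eta/\sigma^2,\qquad\mu=\sqrt d\,\eta/\sigma .
$$

Note that $\mu^2=\lambda\eta$ and $\mu\le\lambda$. Let $k_b=Gx_b$ and $t_a^h=\tau U^hx_a$, and define

$$
m(t)=\frac{\sum_be^{\langle t,k_b\rangle}k_b}{\sum_be^{\langle t,k_b\rangle}},\qquad\Psi(t)=m(t)-m(0)-t .
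$$

By Definition 2, the output at token $a$ is $\tau^{-1}\sum_{h<H}(U^h)^\top(m(t_a^h)-m(0))$. This equals $y_a=x_a+e_a$, where

$$
e_a=\tau^{-1}U^\top\big(\Psi(t_a^1),\dots,\Psi(t_a^{H-1}),-t_a^H\big).\tag{6}
$$

The derivative of $e_a$ along $\xi$ is $\dot e_a=\dot e_a^Q+\dot e_a^K$. The first part comes from $\dot t_a^h=\tau U^h\xi_a$. The second comes from $\dot k_b=G\xi_b$, and includes both keys and values. Define the events

$$
\mathcal T_a=\{|t_a^h|\le2\text{ for all }h\le H\},\qquad\mathcal G_a=\mathcal T_a\cap\{|e_a|\le1/2\}.
$$

The proof rests on two lemmas, established in Appendix A.2.1.

**Lemma 6 (Before normalisation).** *For every $a$ and $p\ge2$, we have $\mathbb P(\mathcal T_a^c)\le H(TN)^{-5}$ and*

$$
\|e_a1_{\mathcal T_a}\|_p\le C_p\mu,\qquad 
\|\dot e^Q_a1_{\mathcal T_a}\|_2\le C\mu|\xi_a|,
$$

$$
\|\dot e^K_a1_{\mathcal T_a}\|_2\le\frac{C\sqrt d}\sigma\min\Big\{\sqrt{\eta/T}\,|\xi|,\ \frac1T\sum_b|\xi_b|\Big\}.
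$$

For the second lemma, define matrices $F,F'$ by their rows,

$$
F_a=(\nu(y_a)-x_a)1_{\mathcal G_a},\qquad F'_a=\big(D\nu(y_a)(\xi_a+\dot e_a)-\xi_a\big)1_{\mathcal G_a},
$$

and let $\Gamma=(X+F)(X+F)^\top-K$. When all $\mathcal G_a$ hold, $\Gamma$ and $F'$ are the changes in the Gram matrix and in the perturbation over one normalised layer.

**Lemma 7 (After normalisation).** *If $\lambda\le1$, then*

$$
\mathbb E|\Gamma|^2\le C\lambda|K|^2,\quad|\mathbb E\Gamma|\le C\lambda|K|,\qquad 
\mathbb E|F'|^2\le C\lambda|\xi|^2,\quad|\mathbb EF'|\le C\lambda|\xi| .
$$

*Proof of Theorem 3.*

**(I)** The last head has uniform attention. For the other heads, Lemma 8 below gives $\mathbb E[1_{\mathcal T_a}\sum_b(A^h_{ab})^2]\le C/T$. Outside $\mathcal T_a$ the sum is at most one, and $\mathbb P(\mathcal T_a^c)\le1/T$. Sum over $a$.

**(II)** We bound $|J^1-I|^2$ using an orthonormal basis of vectors supported on single tokens. The $T$ radial basis vectors each contribute one, which adds $1/N\le\mu^2$ to the defect.

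Let $\xi$ be a tangent unit vector supported on token $b$. Lemma 6 and Equation (2) give

$$
\sum_a\mathbb E\big[|\dot e_a|^21_{\mathcal T_a}\big]\le C\mu^2+\frac{Cd}{\sigma^2T}\le C\mu^2 .
$$

For the complementary events, let $\kappa=\max_c|k_c|$. By Equation (1),

$$
|\dot\Psi(t)|\le(1+\kappa^2)|\dot t|+2(1+\kappa|t|)|\dot k_b|,
$$

and therefore $|\dot e_a|\le2+\kappa^2+2(\sigma^{-1}+\kappa)|\dot k_b|$. This bound is independent of $U$ and has second moment at most $CT^2d^2/\sigma^2$. The events $\mathcal T_a^c$ thus contribute at most

$$
TH(TN)^{-5}\cdot CT^2d^2/\sigma^2\le C\mu^2 .
$$

Averaging over the basis and using Equation (3) proves (II).

**(III)** Here $\eta,\lambda,\mu$ refer to the network input, so that $\varepsilon=L\lambda$. Let $\mathcal B_j$ be the event that all $\mathcal G_a$ hold in layers $1,\dots,j-1$, and that $\eta(X^i)\le2\eta$ for all $i\le j-1$. Set $\Omega=\mathcal B_{L+1}$.

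The event $\mathcal B_j$ is determined by the first $j-1$ layers. On it, Lemmas 6 and 7 apply to layer $j$ conditionally on those layers, with parameters at most $2\lambda$ and $2\mu$.

*Gram matrices.* Let $\hat K^\ell=K^0+\sum_{j\le\ell}1_{\mathcal B_j}\Gamma^j$. On $\mathcal B_j$ we have $|K^{j-1}|\le2|K^0|$. Lemma 7 and Fact 13 give

$$
\mathbb E\max_{\ell\le L}|\hat K^\ell-K^0|^2\le C(L\lambda+L^2\lambda^2)|K^0|^2\le C\varepsilon|K^0|^2 .\tag{7}
$$

On $\Omega$, $\hat K^\ell=K^\ell$. This proves the claim about Gram matrices.

*Failure probability.* Suppose that $\mathcal B_j$ holds and $\mathcal B_{j+1}$ fails. There are two possibilities.

- Some $\mathcal G_a$ fails in layer $j$. By Lemma 6 and Markov's inequality, the total probability of this over all $a,j$ is at most $TL(H(TN)^{-5}+C_p\mu^{2p})$. Since $\mu^2\le\eta/L$, this is at most $\varepsilon+C_pT\eta^p$.
- All $\mathcal G_a$ hold, but $\eta(X^j)>2\eta$. Then $\hat K^j=K^j$ and $|\hat K^j-K^0|>|K^0|$. By Equation (7), the probability that this occurs for some $j$ is at most $C\varepsilon$.

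*Jacobians.* Fix $\xi$ tangent at $X^0$, and let $\xi^j$ be the derivative of $X^j$ along $\xi$. It is tangent at $X^j$ and depends only on the first $j$ layers. Define

$$
\hat\xi^\ell=\xi+\sum_{j\le\ell}1_{\mathcal B_j}F'^{\,j},
$$

where $F'^{\,j}$ is computed from $\xi^{j-1}$. On $\mathcal B_j$ we have $\xi^{j-1}=\hat\xi^{j-1}$. Lemma 7 therefore gives

$$
\mathbb E|\hat\xi^j|^2\le(1+C\lambda)\,\mathbb E|\hat\xi^{j-1}|^2,
$$

so $\mathbb E|\hat\xi^j|^2\le C|\xi|^2$ for all $j\le L$. Applying Lemma 7 again, now with Fact 13, yields

$$
\mathbb E\max_{\ell\le L}|\hat\xi^\ell-\xi|^2\le C\varepsilon|\xi|^2 .
$$

On $\Omega$ we have $J^\ell\xi=\hat\xi^{\ell-1}+\dot e^\ell$. By Lemma 6, $\mathbb E[1_\Omega\sum_\ell|\dot e^\ell|^2]\le CL\lambda|\xi|^2$. Hence

$$
\mathbb E\Big[1_\Omega\max_{\ell\le L}|J^\ell\xi-\xi|^2\Big]\le C\varepsilon|\xi|^2 .
$$

Sum over an orthonormal basis of the tangent space and divide by $TN$. The radial directions add $1/N\le\varepsilon$, and Equation (3) concludes the proof. ∎

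#### A.2.1. Estimates for one layer

*Proof of Lemma 6.* Apply Fact 12 with $s=4/\sigma^2\ge4$. Since $s-1-\log s\ge0.4s$,

$$
\mathbb P(|t_a^h|>2)\le e^{-0.8d/\sigma^2}\le(TN)^{-5}.
$$

A union bound over $h$ gives the first claim.

Next, condition on a value of $U$ in $\mathcal T_a$, and apply Lemma 8 to the first $H-1$ blocks in Equation (6). The stated bounds follow from $H/\tau^2=\sigma^{-2}$ and $\sum_h|\dot t_a^h|^2=\tau^2|\xi_a|^2$.

The last block adds at most $4/(\sigma^2H)$ to $|e_a|^2$, and at most $|\xi_a|^2/H$ to the expectation of $|\dot e_a^Q|^2$. Both terms are absorbed, since $1/H=d/N\le d\eta^2$. ∎

*Proof of Lemma 7.* Fix $a$, and let $O$ be an orthogonal matrix with $Ox_a=x_a$. Replacing $U$ by $UO$ preserves the joint law of the weights. It leaves all $t_a^h$, $k_b$ and $\dot k_b$ unchanged. By Equation (6), it also leaves $\mathcal G_a$ unchanged, and it multiplies $e_a$, $\dot e_a^K$ and $F_a$ by $O^\top$.

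The means of $F_a$ and $\dot e_a^K1_{\mathcal G_a}$ are therefore parallel to $x_a$. Since $\langle F_a,x_a\rangle=-|F_a|^2/2$, we obtain

$$
\mathbb EF_a=-\tfrac12\mathbb E|F_a|^2\,x_a,\qquad\mathbb E\big[\Pi_a\dot e_a^K1_{\mathcal G_a}\big]=0 .\tag{8}
$$

We have $|F_a|\le2|e_a|1_{\mathcal G_a}$. Lemma 6 and Equation (8) then give $\|F\|_4\le C\sqrt T\mu$ and $|\mathbb EF|\le C\sqrt T\mu^2$. Using $\Gamma=XF^\top+FX^\top+FF^\top$ and Equation (2),

$$
\|\Gamma\|_2\le CT(\sqrt\eta\,\mu+\mu^2)\le C\sqrt\lambda\,|K|,\qquad|\mathbb E\Gamma|\le CT\mu^2=C\lambda|K| .
$$

On $\mathcal G_a$ we have $|D\nu(y_a)-\Pi_a|_{\rm op}\le C|e_a|$. Hence

$$
F'_a=\Pi_a\dot e_a^K1_{\mathcal G_a}+r_a,\qquad|r_a|\le C\big(|\dot e_a^Q|+|e_a||\xi_a|+|e_a||\dot e_a^K|\big)1_{\mathcal G_a}.
$$

Using $|e_a|\le1/2$ in the last product, Lemma 6 gives

$$
\|F'_a\|_2\le C\big(\mu|\xi_a|+\sqrt{\lambda/T}\,|\xi|\big).
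$$

Equation (8) and the Cauchy–Schwarz inequality give

$$
|\mathbb EF'_a|\le\mathbb E|r_a|\le C\mu\big(|\xi_a|+\sqrt{\lambda/T}\,|\xi|\big).
$$

Square both bounds, sum over $a$, and use $\mu\le\lambda\le1$. ∎

#### A.2.2. Softmax averages of Gaussian keys

In this subsection only $G$ is random. Write $\langle f\rangle=T^{-1}\sum_bf(k_b)$, and let $z\sim\mathcal N(0,I_d)$. Each $k_b$ has the law of $z$, although the keys need not be independent.

**Lemma 8 (Approximate linearity).** *Fix $t,\dot t\in\mathbb R^d$ with $|t|\le2$. Let $\dot\Psi^Q$ be the derivative of $\Psi(t)$ along $\dot t$, and $\dot\Psi^K$ its derivative along $\dot k_b=G\xi_b$. For $p\ge2$,*

$$
\|\Psi(t)\|_p\le C_p\sqrt d\,\eta,\qquad\|\dot\Psi^Q\|_2\le C\sqrt d\,\eta\,|\dot t|,
$$

$$
\|\dot\Psi^K\|_2\le C\sqrt d\,\min\Big\{\sqrt{\eta/T}\,|\xi|,\ \frac1T\sum_b|\xi_b|\Big\}.
$$

*The softmax weights $A_b\propto e^{\langle t,k_b\rangle}$ satisfy $\mathbb E\sum_bA_b^2\le C/T$.*

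*Proof.* Define

$$
w(k)=e^{\langle t,k\rangle-|t|^2/2},\qquad\psi(k)=w(k)(k-t)-k,\qquad Z=\langle w\rangle,\qquad M=\langle w(k)(k-t)\rangle .
$$

Then $m(t)=t+M/Z$. For either kind of derivative,

$$
\Psi=\langle\psi\rangle+\frac{(1-Z)M}Z,\qquad 
\dot\Psi=\langle\psi\rangle^{\boldsymbol\cdot}+\frac{(1-Z)\dot M}Z-\frac{M\dot Z}{Z^2}.\tag{9}
$$

The Gaussian shift formula $\mathbb E[w(z)f(z)]=\mathbb Ef(z+t)$ gives

$$
\mathbb Ew(z)=1,\qquad\mathbb E[w(z)(z-t)]=0,\qquad\mathbb E\psi(z)=0,\qquad\mathbb E\nabla\psi(z)=0 .
$$

These identities hold for every $t$, so they may also be differentiated along $\dot t$.

By homogeneity, take $|\dot t|=1$. Consider the $i$th coordinate of any of these functions, or of its derivative along $\dot t$. It is a polynomial in $w(k)$, $\langle\dot t,k\rangle$ and the coordinate $k^{(i)}$, with bounded degree and coefficients. Its Gaussian $L^p$ norm, and those of its first two derivatives in $k$, are therefore at most $C_p$, independently of $d$.

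Apply Lemma 9 to each coordinate. Parts (a) and (b) give

$$
\|Z-1\|_p\le C_p\sqrt\eta,\qquad\|M\|_p\le C_p\sqrt{d\eta},\qquad\|\langle\psi\rangle\|_p\le C_p\sqrt d\,\eta .
$$

The same three bounds hold for the derivatives along $\dot t$. By Jensen's inequality, $1/Z\le\langle1/w\rangle$, so $\|1/Z\|_p\le C_p$. Hölder's inequality in Equation (9) now proves the bounds on $\Psi$ and $\dot\Psi^Q$.

For the key derivative, put $\bar\xi=T^{-1}\sum_b|\xi_b|\le|\xi|/\sqrt T$. Since $\xi_b\perp x_b$, the vector $\dot k_b\sim\mathcal N(0,|\xi_b|^2I_d)$ is independent of $k_b$. Minkowski's inequality gives

$$
\|\dot Z\|_p\le C_p\bar\xi,\qquad\|\dot M\|_p+\|\langle\psi\rangle^{\boldsymbol\cdot}\|_p\le C_p\sqrt d\,\bar\xi .
$$

The last two terms of $\dot\Psi$ in Equation (9) thus have $L^2$ norm at most $C\sqrt{d\eta}\,\bar\xi$. Lemma 9(c) also gives $\|\langle\psi\rangle^{\boldsymbol\cdot}\|_2\le C\sqrt{d\eta/T}\,|\xi|$. This proves both bounds on $\dot\Psi^K$.

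Finally, $\sum_bA_b^2=\langle w^2\rangle/(TZ^2)$, whose mean is at most $C/T$ by Hölder's inequality. ∎

**Lemma 9 (Averages over tokens).** *Let $f:\mathbb R^d\to\mathbb R$ be smooth, with $f$ and its derivatives growing at most exponentially. Suppose $\mathbb Ef(z)=0$, and let $p\ge2$. Then*

**(a)** $\|\langle f\rangle\|_p\le C_p\sqrt\eta\,\|\nabla f(z)\|_p$.

*If also $\mathbb E\nabla f(z)=0$, then for every tangent $\xi$,*

**(b)** $\|\langle f\rangle\|_p\le C_p\,\eta\,\|\nabla^2f(z)\|_p$,

**(c)** $\big\|T^{-1}\sum_b\langle\nabla f(k_b),G\xi_b\rangle\big\|_2\le\sqrt{2\eta/T}\,|\xi|\,\|\nabla^2f(z)\|_2$.

*Proof.* (a) We have $\nabla_G\langle f\rangle=T^{-1}\sum_b\nabla f(k_b)x_b^\top$. By Equation (2), its squared norm is at most $\eta\,\langle|\nabla f|^2\rangle$. Apply Fact 10 and then Jensen's inequality.

(b) Now $\nabla_G\langle f\rangle$ also has mean zero, so Fact 10 can be applied twice. The Hessian satisfies

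$$
|\nabla_G^2\langle f\rangle|^2=\frac1{T^2}\sum_{b,c}K_{bc}^2\,\big\langle\nabla^2f(k_b),\nabla^2f(k_c)\big\rangle .
$$

By the Minkowski and Hölder inequalities, the right side has $L^{p/2}$ norm at most $\eta^2\|\nabla^2f(z)\|_p^2$.

(c) The quantity to be bounded is $\langle u(G),G\rangle$, where $u(G)=T^{-1}\sum_b\nabla f(k_b)\xi_b^\top$. We have $\mathbb Eu=0$, and tangency gives

$$
\operatorname{div}u=\frac1T\sum_b\operatorname{tr}\big(\nabla^2f(k_b)\big)\langle x_b,\xi_b\rangle=0 .
$$

Facts 10 and 11 therefore give $\mathbb E\langle u,G\rangle^2\le2\,\mathbb E|\nabla u|^2$. Since $\nabla u=T^{-1}\sum_b\nabla^2f(k_b)\otimes\xi_b\otimes x_b$,

$$
|\nabla u|^2\le\frac{|X|_{\rm op}^2}{T^2}\sum_b|\nabla^2f(k_b)|^2|\xi_b|^2 .
$$

Take expectations and use Equation (2). ∎

### A.3. Repeated tokens and Transformer blocks

*Proof of Proposition 4.* Split $J^1$ into the derivative through the values and the derivative through the logits. Equal tokens have equal attention rows, so the first part has at most $k$ distinct blocks of $N$ rows. Its rank is at most $kN$.

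In the second part, the output at each token lies in $\sum_hW_O^hW_V^h\operatorname{span}\{x_b\}$, a space of dimension at most $Hk$. Its rank is at most $THk$. At least a fraction $1-k/T-k/d$ of the singular values of $J^1$ therefore vanish. ∎

*Proof of Proposition 5.* Part (I) does not involve the output weights. For part (III), the output of an attention layer is now

$$
\alpha x_a+\beta S(x_a+e_a)=R(x_a+\tilde e_a),\qquad\tilde e_a=\beta R^\top Se_a .
$$

Since $|\beta R^\top S|_{\rm op}\le1$, Lemma 6 holds for $\tilde e_a$. Define $F$, $F'$ and $\Gamma$ using $\tilde e_a$ in place of $e_a$. The second-moment bounds in Lemma 7 did not use Equation (8), so they remain valid. By Jensen's inequality, they imply

$$
|\mathbb E\Gamma|\le C\sqrt\lambda\,|K|,\qquad|\mathbb EF'|\le C\sqrt\lambda\,|\xi| .
$$

The factor $R$ and the feedforward layers only rotate the normalised tokens and their perturbations. They preserve Gram matrices, norms and tangency. Undo the accumulated rotation at each layer and repeat the proof of Theorem 3(III).

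The growth factor becomes $(1+C\sqrt\lambda)^L$, which is bounded when $L^2\lambda\le1/2$. Both applications of Fact 13 now give $CL^2\lambda$ in place of $CL\lambda$. Each Jacobian is thus close to the accumulated rotation, and Equation (3) bounds its defect. ∎

### A.4. Auxiliary results

In Facts 10 and 11, $G$ is a standard Gaussian vector. The functions are smooth and, together with their derivatives, grow at most exponentially.

**Fact 10 (Gaussian Poincaré inequality; Pisier, 1986, theorem 2.2).** *If $F$ takes values in a Euclidean space and $p\ge2$, then $\|F(G)-\mathbb EF(G)\|_p\le C_p\|\nabla F(G)\|_p$. The constant does not depend on the dimensions. For $p=2$, the classical inequality holds with constant one.*

**Fact 11 (Nualart, 2006, proposition 1.3.1).** *For a vector field $u$,*

$$
\mathbb E\big(\langle u(G),G\rangle-\operatorname{div}u(G)\big)^2\le\mathbb E|u(G)|^2+\mathbb E|\nabla u(G)|^2 .
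$$

**Fact 12 (Dasgupta & Gupta, 2003, lemma 2.2).** *Let $U^h$ consist of $d$ rows of a Haar orthogonal $N\times N$ matrix. For a unit vector $x$ and $s>1$,*

$$
\mathbb P\big(|U^hx|^2\ge sd/N\big)\le e^{-d(s-1-\log s)/2}.
$$

**Fact 13 (Doob's inequality with drift).** *Let $D_1,\dots,D_L$ be square-integrable Euclidean random vectors adapted to $(\mathcal F_j)$. Then*

$$
\mathbb E\max_{\ell\le L}\Big|\sum_{j\le\ell}D_j\Big|^2\le8\sum_j\mathbb E|D_j|^2+2L\sum_j\mathbb E\big|\mathbb E[D_j\mid\mathcal F_{j-1}]\big|^2 .
$$

This follows by applying Doob's $L^2$ inequality to the centred increments and the Cauchy–Schwarz inequality to the conditional means.
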